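# AN OPTIMAL PRIMAL-DUAL GRADIENT ALGORITHM AND TIGHT LOWER BOUNDS FOR NONCONVEX COMPOSITE OPTIMIZATION PROBLEMS WITH A SURJECTIVE OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many proximal evaluations of $h$ are needed to find an $\varepsilon$-stationary point of $f(x)+h(Ax)+g(x)$. Here $f+g$ has an $L$-Lipschitz gradient, $A$ is surjective with condition number $\kappa$, and $h$ is $\omega$-weakly convex, where $\omega=\infty$ allows any proper lower semicontinuous function. Let $\Delta$ bound the initial objective gap. For $\kappa>4$, large $L\Delta/\varepsilon^2$ and unrestricted dimension, the worst-case number is

$$\Theta\Big(\kappa\,\min\Big\{\kappa,\ \sqrt{1+\omega\|A\|^2/L}\Big\}\,\frac{L\Delta}{\varepsilon^2}\Big).$$

Thus the dependence on $\kappa$ is linear for convex $h$ and quadratic for general nonconvex $h$. The upper bound is attained by an accelerated primal-dual algorithm which also uses the optimal number of gradients. The lower bound holds for every randomized algorithm, even one that knows $f$, $g$ and $A$ and computes global proximal points with arbitrary step sizes. For general nonconvex $h$, one small singular value already forces the factor $\kappa^2$, and complete knowledge of the conjugate $h^*$ does not reduce it.

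*Mathematics subject classification:* 90C26, 90C60, 65K05.

*Key words:* Nonconvex composite optimization, Primal-dual algorithm, Oracle complexity, Condition number, Conjugate function.

## 1. Introduction

Let $X$ and $Y$ be Euclidean spaces and let $A:X\to Y$ be a surjective linear operator. Given smooth functions $f,g:X\to\mathbb R$ and a proper lower semicontinuous function $h:Y\to\mathbb R\cup\{+\infty\}$, none of them assumed convex, we study

$$\min_{x\in X}\ \Phi(x):=f(x)+h(Ax)+g(x).\tag{1.1}$$

Typically the proximal mapping of $h$ is cheap and that of $h\circ A$ is not. Two examples show the parameters that matter.

**Example 1.1 (Sparse recovery).** Let $f$ be a least squares loss and let $h$ promote sparsity of $Ax$. The $\ell_1$ norm is convex. The MCP and SCAD penalties are weakly convex. The $\ell_0$ and $\ell_p$ $(0<p<1)$ penalties are not weakly convex.

**Example 1.2 (Piecewise constant signals).** The difference operator $A:\mathbb R^q\to\mathbb R^{q-1}$ is surjective, with condition number $\cot(\pi/(2q))$. Each power of the condition number in a complexity bound therefore costs a factor of order $q$.

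When all three functions are convex, (1.1) can be solved by primal-dual splitting [6, 17]. When $h$ is nonconvex and $A$ is surjective, convergence of multiplier methods was established by Li and Pong [10], Boţ *et al.* [2], and Boţ and Nguyen [3].

Guo *et al.* [7] proposed to access $h$ only through its conjugate $h^*$, which is always convex. Long *et al.* [14] extended this approach to (1.1) and added extrapolation in order to accelerate it. The analysis in [14] uses the proximal mapping of $h^*$ in the metric $\tau AA^\top$, while the experiments there replace this metric by a multiple of the identity. Three questions arise. What does dropping the preconditioner cost? How much of that cost can acceleration recover? Can the conjugate make a nonconvex $h$ cheaper to handle?

When $h$ is convex, part of the answer is known. For linear equality constraints, Sun and Hong [16] obtained a lower bound of order $\kappa L\Delta/\varepsilon^2$. Liu *et al.* [13] extended it to convex nonsmooth terms for algorithms obeying a linear-span assumption, and matched it up to logarithmic factors. Related bounds for smooth minimax problems appear in [11, 19, 20], and an $O(\varepsilon^{-5/2})$ bound for nonconvex composite problems appears in [12]. We know of no lower bound that identifies the dependence on $\kappa$ when $h$ itself is nonconvex.

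We answer the three questions. Put

$$\rho:=\min\{\kappa^2,\ 1+\omega\|A\|^2/L\}.\tag{1.2}$$

Our contributions are the following.

(a) We give an algorithm that needs $O(\kappa\sqrt\rho\,L\Delta/\varepsilon^2)$ proximal evaluations of $h$ and products with $A$ and $A^\top$, and only $O(L\Delta/\varepsilon^2)$ gradients (Theorem 3.1). These counts assume $\varepsilon^2\le L\Delta$ and a least squares initial multiplier. They contain no logarithmic factor, and no boundedness assumption is made.

(b) We prove that, for $\kappa>4$ and large $L\Delta/\varepsilon^2$, every randomized algorithm needs $\Omega(\kappa\sqrt\rho\,L\Delta/\varepsilon^2)$ proximal evaluations (Theorem 4.1). This holds for each operator with sufficiently many singular values near both ends of its spectrum. The smooth part is a quadratic known to the algorithm.

(c) For each operator with $\kappa>2$ and sufficiently many large singular values, we construct functions $h$ that all have the same conjugate and require $\Omega(\kappa^2L\Delta/\varepsilon^2)$ proximal evaluations (Theorem 4.2). One small singular value suffices, and the smooth part is a convex quadratic of rank one.

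The table summarizes the resulting worst-case picture. Its first row is the classical bound for the proximal gradient method.

| Access to $h$ | Class of $h$ | Factor multiplying $L\Delta/\varepsilon^2$ |
|---|---|---|
| proximal mapping of $h\circ A$ | arbitrary | $O(1)$ |
| proximal mapping of $h$ | convex | $\Theta(\kappa)$ |
| proximal mapping of $h$ | $\omega$-weakly convex | $\Theta(\kappa\sqrt\rho)$ |
| proximal mapping of $h$, with or without $h^*$ | arbitrary | $\Theta(\kappa^2)$ |
| $h^*$ only | arbitrary | no finite bound |

The lower bounds are worst-case statements in high dimension. They do not assert hardness for a particular penalty such as $\ell_0$. Operators that are not surjective, such as the two-dimensional image gradient, are outside our scope.

Section 2 collects definitions and two known results. Section 3 presents the algorithm and its analysis. Section 4 proves the lower bounds.

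## 2. Preliminaries

We write $F:=f+g$. The symbols $\mathcal I_C$, $N_C$ and $P_E$ denote the indicator function of $C$, its normal cone, and the orthogonal projection onto a subspace $E$. The limiting subdifferential is denoted by $\partial$. For $\gamma>0$,

$$\operatorname{Prox}_{\gamma h}(p):=\arg\min_{z\in Y}\Big\{h(z)+\frac1{2\gamma}\|z-p\|^2\Big\}.$$

**Definition 2.1.** *A function $h$ is $\omega$-weakly convex, for $0\le\omega<\infty$, if $h+\frac\omega2\|\cdot\|^2$ is convex. Every function is regarded as $\infty$-weakly convex.*

**Assumption 2.1.**

(i) $\nabla F$ is $L$-Lipschitz continuous.

(ii) $A$ is surjective, and $\kappa:=\|A\|/\sqrt{\lambda_{\min}(AA^\top)}$.

(iii) $h$ is proper, lower semicontinuous and $\omega$-weakly convex, with $\omega\in[0,\infty]$.

(iv) The initial point $x_0$ satisfies $\Phi(x_0)-\inf\Phi\le\Delta<\infty$.

**Remark 2.1.** Replacing $A$ by $A/\|A\|$ and $h$ by $h(\|A\|\,\cdot)$ changes neither $\Phi$ nor $\rho$. Hence we assume $\|A\|=1$ from now on. Then $\|y\|\le\kappa\|A^\top y\|$ for all $y\in Y$, and $A^\dagger:=A^\top(AA^\top)^{-1}$ has norm $\kappa$. By [15, Exercises 8.8 and 10.7],

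$$\partial\Phi(x)=\nabla F(x)+A^\top\partial h(Ax).$$

**Definition 2.2.** *A point $x$ is $\varepsilon$-stationary if $\operatorname{dist}(0,\partial\Phi(x))\le\varepsilon$. The residual of a triple $(x,z,y)$ with $y\in\partial h(z)$ is*

$$\mathcal R(x,z,y):=\|\nabla F(x)+A^\top y\|+\kappa L\|Ax-z\|.$$

**Remark 2.2.** The point $\bar x:=x+A^\dagger(z-Ax)$ satisfies $A\bar x=z$ and $\|\bar x-x\|\le\kappa\|Ax-z\|$. So if $\mathcal R(x,z,y)\le\varepsilon$, then $\bar x$ is $\varepsilon$-stationary. Computing $\bar x$ requires one linear solve and no access to $F$ or $h$.

We use two published results.

**Lemma 2.1 (FISTA-G, [9, Theorem 1]).** *There is an absolute constant $c_0$ with the following property. Let $\chi=\varphi+\psi$ attain its minimum, where $\varphi$ is convex with an $S$-Lipschitz gradient and $\psi$ is proper, closed and convex. Started at $u\in\operatorname{dom}\psi$, the method FISTA-G performs $K+1$ proximal gradient steps of size $1/S$. It returns a point $u^+$ and, from its last step, a vector $\zeta\in\partial\chi(u^+)$ such that*

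$$\|\zeta\|^2\le \frac{c_0S}{K^2}\big(\chi(u)-\min\chi\big).$$

**Lemma 2.2 ([5]; the constants are collected in [1]).** *For each $T\ge1$ there is a smooth function $\Lambda:\mathbb R^T\to\mathbb R$ such that:*

(i) $\Lambda(0)-\inf\Lambda\le12T$;

(ii) *$\nabla\Lambda$ is $152$-Lipschitz continuous and $\|\nabla\Lambda\|_\infty\le23$;*

(iii) *if $|\xi_T|<1$, then some $j$ satisfies $|\xi_j|<1$ and $|\nabla_j\Lambda(\xi)|>1$;*

(iv) *if $|\xi_j|\le1/2$ for all $j\ge i$, then $\Lambda(\xi)=\Lambda(\xi_1,\dots,\xi_i,0,\dots,0)$ and $\nabla_j\Lambda(\xi)=0$ for $j>i$.*

## 3. An Accelerated Primal-dual Gradient Algorithm

Set $\beta:=200\kappa^2L$ and

$$L_\beta(x,z,y):=F(x)+h(z)+\langle y,Ax-z\rangle+\frac\beta2\|Ax-z\|^2 .$$

At iteration $n$ we work with the model $Q_n(x,z):=q_n(x,z)+h(z)$, where

$$q_n(x,z):=\langle\nabla F(x_n),x-x_n\rangle+L\|x-x_n\|^2+\langle y_n,Ax-z\rangle+\frac\beta2\|Ax-z\|^2 .$$

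The function $q_n$ is convex, and its gradient is Lipschitz continuous with constant $S:=2L+2\beta$.

A *round* maps $u=(x,z)$ to a point $u^+=(x^+,z^+)$ and a vector $\xi\in\partial Q_n(u^+)$, as follows.

(I) If $\rho=\kappa^2$, let $u^+$ minimize $h(z^+)+\langle\nabla q_n(u),u^+-u\rangle+S\|u^+-u\|^2$. Put $\xi:=\nabla q_n(u^+)-\nabla q_n(u)-2S(u^+-u)$.

(II) If $\rho<\kappa^2$, put $\alpha:=\rho L=L+\omega$ and $\chi:=Q_n+\alpha\|\cdot-u\|^2$. Apply Lemma 2.1 from $u$, with

$$\varphi:=q_n+\tfrac\alpha2\|\cdot-u\|^2,\qquad \psi:=\chi-\varphi,\qquad K:=\big\lceil\sqrt{c_0(S+\alpha)/\alpha}\,\big\rceil .$$

Put $\xi:=\zeta-2\alpha(u^+-u)$.

In both cases each proximal step is one evaluation of $\operatorname{Prox}_{\gamma h}$ with a scalar $\gamma$.

**Algorithm 3.1: Accelerated Primal-dual Gradient Algorithm.**

**Initialization.** Given $\varepsilon>0$, $x_0$ and $y_0\in Y$, set $z_0:=Ax_0$, $\eta:=\varepsilon/10$ and $n:=0$.

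**Step 1.** Starting from $(x_n,z_n)$, perform successive rounds on $Q_n$ until $\|\xi\|\le\eta$. Call the last point $(x_{n+1},z_{n+1})$, and write the last vector as $\xi=(\xi^x,\xi^z)$.

**Step 2.** Set $y_{n+1}:=y_n+\beta(Ax_{n+1}-z_{n+1})$ and $\hat y_{n+1}:=y_{n+1}+\xi^z$.

**Step 3.** If $\mathcal R(x_{n+1},z_{n+1},\hat y_{n+1})\le\varepsilon$, stop. Otherwise set $n:=n+1$ and go to Step 1.

**Remark 3.1.** (i) The inclusion $\xi\in\partial Q_n(x_{n+1},z_{n+1})$ means that

$$\hat y_{n+1}\in\partial h(z_{n+1}),\qquad \xi^x=\nabla F(x_n)+2L(x_{n+1}-x_n)+A^\top y_{n+1}.\tag{3.1}$$

(ii) The ingredients of the algorithm are known. Control of the multiplier through surjectivity follows [3, 10]. Accelerated proximal rounds follow [4]. Reusing one gradient over many inner steps follows [8]. Section 4 shows that this combination cannot be improved.

Define the Lyapunov function

$$\mathcal L(x,z,y):=L_\beta(x,z,y)+\frac1{50L}\|\nabla F(x)+A^\top y\|^2 .$$

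Write $\mathcal L_n:=\mathcal L(x_n,z_n,y_n)$ and $r_n:=\nabla F(x_n)+A^\top y_n$.

**Lemma 3.1.** *Under Assumption 2.1, $\mathcal L\ge\inf\Phi$ everywhere, and each $Q_n$ is bounded below.*

*Proof.* Let $d:=A^\dagger(z-Ax)$ and $r:=\nabla F(x)+A^\top y$. Since $Ad=z-Ax$, the descent lemma gives

$$\Phi(x+d)\le F(x)+h(z)+\langle y,Ax-z\rangle+\langle r,d\rangle+\frac L2\|d\|^2 .$$

We have $\langle r,d\rangle\le\|r\|^2/(50L)+12.5L\|d\|^2$ and $13L\|d\|^2\le\frac\beta2\|Ax-z\|^2$. Hence $\Phi(x+d)\le\mathcal L(x,z,y)$.

The descent lemma also gives

$$F(x_n)+Q_n(x,z)\ge L_\beta(x,z,y_n)+\frac L2\|x-x_n\|^2 .\tag{3.2}$$

Since $\|\nabla F(x)+A^\top y_n\|^2\le2\|r_n\|^2+2L^2\|x-x_n\|^2$, the first assertion shows that the right side is at least $\inf\Phi-\|r_n\|^2/(25L)$. □

In particular $h+\frac\beta2\|\cdot\|^2$ has an affine minorant, so the minimizer in (I) exists.

**Lemma 3.2.** *A round uses $O(\kappa/\sqrt\rho)$ proximal evaluations and products with $A$ and $A^\top$. With $c_1:=7236$, it satisfies*

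$$\|\xi\|^2\le c_1\rho L\,\big(Q_n(u)-Q_n(u^+)\big).$$

*Proof.* Note that $S\le402\kappa^2L$. In case (I), the descent lemma gives $Q_n(u)-Q_n(u^+)\ge\frac S2\|u^+-u\|^2$, while $\|\xi\|\le3S\|u^+-u\|$. The inequality follows because $18S\le c_1\rho L$.

In case (II), $\psi$ is convex because $\alpha\ge\omega$, and $\chi$ is $\alpha$-strongly convex. Also $K=O(\kappa/\sqrt\rho)$. Let $G:=\chi(u)-\min\chi$. Lemma 2.1 gives $\|\zeta\|^2\le\alpha G$, so

$$\chi(u^+)-\min\chi\le\frac{\|\zeta\|^2}{2\alpha}\le\frac G2 .$$

Therefore $Q_n(u)-Q_n(u^+)\ge G/2+\alpha\|u^+-u\|^2$, and

$$\|\xi\|^2\le2\alpha G+8\alpha^2\|u^+-u\|^2\le8\alpha\big(Q_n(u)-Q_n(u^+)\big).\qquad\square$$

By Lemmas 3.1 and 3.2, Step 1 terminates. Put

$$D_n:=Q_n(x_n,z_n)-Q_n(x_{n+1},z_{n+1})\ge0,$$

$$e_n^2:=\eta^2+\frac{L^2}2\|x_{n+1}-x_n\|^2,\qquad W_n:=\frac{e_n^2}2+\frac{\|r_n\|^2}{100}.$$

**Lemma 3.3.** *Under Assumption 2.1,*

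$$L(\mathcal L_n-\mathcal L_{n+1})\ge LD_n+W_n-\eta^2,\qquad \mathcal R(x_{n+1},z_{n+1},\hat y_{n+1})^2\le41W_n .$$

*Proof.* Let $d_n:=x_{n+1}-x_n$. By (3.1), $A^\top(y_{n+1}-y_n)=\xi^x-2Ld_n-r_n$. Using (3.1) and the Cauchy–Schwarz inequality, we obtain

$$\|r_{n+1}\|\le\|\xi^x\|+3L\|d_n\|\le\sqrt{19}\,e_n,\qquad \|y_{n+1}-y_n\|\le\kappa(\|r_n\|+3e_n).\tag{3.3}$$

Inequality (3.2) is an equality at $(x_n,z_n)$. Together with Step 2, it gives

$$L_\beta(x_{n+1},z_{n+1},y_{n+1})\le L_\beta(x_n,z_n,y_n)-D_n-\frac L2\|d_n\|^2+\frac1\beta\|y_{n+1}-y_n\|^2 .$$

Inserting (3.3) yields

$$L(\mathcal L_{n+1}-\mathcal L_n)\le-LD_n-(e_n^2-\eta^2)+\frac{\|r_n\|^2+9e_n^2}{100}+\frac{19e_n^2-\|r_n\|^2}{50}\le-LD_n-W_n+\eta^2 .$$

For the residual, we have

$$\|\nabla F(x_{n+1})+A^\top\hat y_{n+1}\|\le\sqrt2\,\eta+3L\|d_n\|\le\sqrt{20}\,e_n,$$

$$\kappa L\|Ax_{n+1}-z_{n+1}\|=\frac{\kappa L}{\beta}\|y_{n+1}-y_n\|\le\frac{\|r_n\|+3e_n}{200}.$$

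So $\mathcal R\le4.5e_n+\|r_n\|/200$. The Cauchy–Schwarz inequality gives $\mathcal R^2\le41W_n$. □

**Theorem 3.1.** *Let Assumption 2.1 hold and put $\Delta_0:=\Delta+\|r_0\|^2/(50L)$. Algorithm 3.1 stops after at most $2+70L\Delta_0/\varepsilon^2$ iterations, each requiring one new gradient of $F$, at a triple with residual at most $\varepsilon$. The total number of proximal evaluations of $h$ and of products with $A$ and $A^\top$ is*

$$O\Big(\kappa\sqrt\rho\,\Big(1+\frac{L\Delta_0}{\varepsilon^2}\Big)\Big).$$

*Proof.* If iteration $n$ does not stop, then $W_n>\varepsilon^2/41$. By Lemma 3.3,

$$L(\mathcal L_n-\mathcal L_{n+1})\ge LD_n+\varepsilon^2/70 .$$

Lemma 3.1 shows that the algorithm stops, say after $N$ iterations. In the last iteration we still have $L(\mathcal L_n-\mathcal L_{n+1})\ge LD_n-\varepsilon^2/100$. Since $\mathcal L_0-\inf\Phi\le\Delta_0$, summation gives

$$L\sum_{n<N}D_n+(N-1)\frac{\varepsilon^2}{70}\le L\Delta_0+\frac{\varepsilon^2}{100}.$$

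This bounds $N$. In iteration $n$, every round but the last has $\|\xi\|>\eta$. By Lemma 3.2 there are at most $1+c_1\rho LD_n/\eta^2$ rounds. Hence the total number of rounds is $O(\rho(1+L\Delta_0/\varepsilon^2))$, and each costs $O(\kappa/\sqrt\rho)$. □

**Remark 3.2.** (i) Suppose $y_0$ minimizes $\|\nabla F(x_0)+A^\top y\|$. Then $r_0$ is the projection of $\nabla F(x_0)$ onto $\ker A$, so

$$\Phi(x_0-r_0/L)\le\Phi(x_0)-\|r_0\|^2/(2L).$$

Hence $\|r_0\|^2\le2L\Delta$ and $\Delta_0\le1.04\Delta$. It suffices to compute $r_0$ to accuracy $\varepsilon$, and this needs no access to $h$.

(ii) The number of gradients is optimal in order, by the lower bound of [5] for the case $h=0$.

## 4. Lower Complexity Bounds

A *proximal algorithm* knows $f$, $g$, $A$, $x_0$ and all parameters. It may use randomness and perform arbitrary measurable computations. It learns about $h$ only through calls $(p,\gamma)$, with $p\in Y$ and any $\gamma>0$. Each call returns the lexicographically smallest point of $\operatorname{Prox}_{\gamma h}(p)$. After at most $N$ calls the algorithm outputs a point $x$.

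Our functions $h$ are bounded below, so these proximal sets are nonempty and compact. Singular values are counted with multiplicity. Throughout this section $g=0$ and $x_0=0$.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $\kappa>4$, $\omega\in[0,\infty]$ and $L\Delta\ge\varepsilon^2/c$, and let $D$ be sufficiently large in terms of these parameters. Let $A$ be surjective, with norm $1$ and condition number $\kappa$. Suppose it has at least $D$ singular values $\ge1/2$ and at least $D$ singular values $\le2/\kappa$.*

*Then there is a quadratic $f$ such that, for every proximal algorithm making at most*

$$c\,\kappa\sqrt\rho\,L\Delta/\varepsilon^2$$

*calls, there is an $h$ for which Assumption 2.1 holds and the output is $\varepsilon$-stationary with probability at most $1/10$.*

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Let $\kappa>2$ and $L\Delta\ge\varepsilon^2/c$, and let $D$ be sufficiently large in terms of these parameters. Let $A$ be surjective, with norm $1$, condition number $\kappa$, and at least $D$ singular values $\ge1/2$.*

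*Then there are a convex quadratic $f$ of rank one and a family $\mathcal H$ of functions such that:*

(i) *Assumption 2.1 holds with $\omega=\kappa^2L/2$ for every $h\in\mathcal H$;*

(ii) *all members of $\mathcal H$ have the same conjugate;*

(iii) *for every proximal algorithm making at most $c\,\kappa^2L\Delta/\varepsilon^2$ calls, there is an $h\in\mathcal H$ for which the output is $\varepsilon$-stationary with probability at most $1/10$.*

By (ii), assertion (iii) remains true when the algorithm is given $h^*$. In particular, a method that accesses $h$ only through $h^*$ fails on some member of $\mathcal H$, whatever its preconditioner and however long it runs. This is consistent with [7, 14]. Their limit points are critical for a Lagrangian built from $h^*$, and hence for the problem with $h^{**}$ in place of $h$.

Random hidden directions and flat regions around the origin are standard devices [5, 18]. Placing a convex chain between consecutive links of a nonconvex chain is also known [11, 13, 16, 20]. The new difficulty is that a global proximal step on a nonconvex $h$ could jump to the end of the chain. We prevent this with a *decoy coordinate*, along which $h$ decreases faster than along any hidden direction while $f$ increases.

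### 4.1. A common construction

Let $W$ be the span of the eigenvectors of $AA^\top$ with eigenvalues at least $1/4$. Let $V\perp W$ be spanned by other eigenvectors, to be specified. Fix a unit vector $e_0\in V$, and write each $z\in Y$ as $z=\tau e_0+z'$ with $z'\perp e_0$.

A *frame* is an orthonormal family with a prescribed number of vectors in $W$ and in $V\cap e_0^\perp$. We draw it uniformly at random. Let $H=H_0+\mathcal I_C$ be a function of the coordinates of $z'$ in the frame. Here $C$ is closed and convex with $0$ in its interior.

Take $\theta\ge2$, $S\ge4\theta$ and $\ell\ge0$, and suppose that $\nabla H_0$ is $L_0$-Lipschitz continuous with $L_0<2\theta$. Define

$$f(x):=\frac S2\|P_VAx\|^2-\frac\ell2\|Ax\|^2,\tag{4.1}$$

$$h(z):=\frac\ell2\|z\|^2+\max\{-M,\ H(z')-\theta\tau^2\}+\mathcal I_{\{\|z'\|\le R\}}(z).\tag{4.2}$$

The function $f$ does not depend on the frame. The function $h$ is $(2\theta-\ell)_+$-weakly convex, because adding $\theta\|z\|^2$ makes both terms of the maximum convex.

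We first work with a normalized tolerance $\varepsilon_0$. The radius $R\ge1$ will be chosen large. We then fix

$$M>\theta(\kappa\varepsilon_0)^2+\max_{\|z'\|\le R}|H_0(z')|,$$

a condition that does not depend on the frame.

At the end we replace $f$ and $h$ by $\lambda\varrho^2f(\cdot/\varrho)$ and $\lambda\varrho^2h(\cdot/\varrho)$. This multiplies curvatures by $\lambda$, subgradients by $\lambda\varrho$ and values by $\lambda\varrho^2$. It does not change the number of calls.

**Lemma 4.1.** (i) $\Phi(0)-\inf\Phi\le H(0)-\inf_{z'}\{\frac S2\|P_Vz'\|^2+H(z')\}$.

(ii) *Let $x$ be $\varepsilon_0$-stationary and $z=Ax$. Then $z'\in C$ and $\|z'\|\le R$. Moreover, there are $\nu\in N_C(z')$ and $\mu\ge0$, with $\mu=0$ if $\|z'\|<R$, such that*

$$\zeta:=SP_Vz'+\nabla H_0(z')+\nu+\mu z'\quad\text{satisfies}\quad\|\zeta\|\le\kappa\varepsilon_0,\quad\|P_W\zeta\|\le2\varepsilon_0 .$$

*Proof.* We have $\Phi(x)=\Psi(Ax)$, where

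$$\Psi(z)=\frac S2\|P_Vz\|^2+\max\{-M,\ H_0(z')-\theta\tau^2\}+\mathcal I_C(z')+\mathcal I_{\{\|z'\|\le R\}}(z).$$

Assertion (i) follows from $\Psi(0)=H(0)$ and $S/2\ge\theta$.

For (ii), take $\bar\zeta\in\partial\Psi(z)$ with $\|A^\top\bar\zeta\|\le\varepsilon_0$. Then $\|\bar\zeta\|\le\kappa\varepsilon_0$ and $\|P_W\bar\zeta\|\le2\varepsilon_0$. The subdifferential sum rule applies, because the maximum is weakly convex and both constraint sets contain $0$ in their interiors. It gives $\langle\bar\zeta,e_0\rangle=(S-2\theta s)\tau$ for some $s\in[0,1]$. Hence $|\tau|\le\kappa\varepsilon_0$.

By the choice of $M$, only the second term of the maximum is active at $z$. Let $\zeta$ be the component of $\bar\zeta$ orthogonal to $e_0$. □

The next lemma holds for every step size.

**Lemma 4.2.** *Let $z\in\operatorname{Prox}_{\gamma h}(p)$, let $E\subseteq e_0^\perp$ be a subspace containing $p'$, and put $d:=z'-P_Ez'$. Then*

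$$\theta\|d\|^2\le H(P_Ez')-H(z').\tag{4.3}$$

*In particular, if $P_Ez'\in C$ and $\nabla H_0(P_Ez')\in E$, then $z'\in E$.*

*Proof.* Suppose (4.3) fails. Then $d\ne0$, and $H(P_Ez')\le H(z')+s\theta\|d\|^2$ for some $s\in[0,1)$. Choose $\tilde\tau$ with

$$\tilde\tau^2=\tau^2+s\|d\|^2,\qquad \tilde\tau\,\langle p,e_0\rangle\ge0,$$

and let $\tilde z:=\tilde\tau e_0+P_Ez'$. Then $\|\tilde z\|<\|z\|$, and $\langle p,\tilde z\rangle\ge\langle p,z\rangle$ because $d\perp p$. Also $\|P_Ez'\|\le R$ and

$$H(P_Ez')-\theta\tilde\tau^2\le H(z')-\theta\tau^2 .$$

Thus $h(\tilde z)\le h(z)$ and $\|\tilde z-p\|<\|z-p\|$, a contradiction.

Under the additional hypotheses, the right side of (4.3) is at most $\frac{L_0}2\|d\|^2$. Since $L_0<2\theta$, this forces $d=0$. □

Let $G_1\subseteq G_2\subseteq\cdots$ be subfamilies of the frame with prescribed indices, and let $0<\delta\le1/3$. For $p\in Y$, let $p''$ be the component of $p'$ orthogonal to $G_i$. Call $p$ *generic for $G_i$* if

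$$|\langle p'',u\rangle|\le\delta\|p''\|\quad\text{for every frame vector }u\notin G_i .$$

Call a unit vector *new* if it is a combination of at most two frame vectors outside $G_i$.

**Remark 4.1.** Let $p$ be generic for $G_i$. Let $E_1$ be spanned by $G_i$ and at most three orthonormal new vectors, and let $E:=E_1+\mathbb Rp'$. Then

$$|\langle y,u\rangle|\le3\delta\|y\|\quad\text{for all }y\in E\text{ and all new }u\perp E_1 .\tag{4.4}$$

Indeed, $|\langle p'',u\rangle|\le\sqrt2\,\delta\|p''\|$ for every new $u$. So the component of $p''$ orthogonal to $E_1$ has norm at least $\|p''\|/2$, and it spans $E\cap E_1^\perp$.

**Lemma 4.3.** *Suppose that for each $i\le N$ there is a nonempty compact set $\Pi_i(p,\gamma)$, determined by $p$, $\gamma$ and $G_{i+1}$, which equals $\operatorname{Prox}_{\gamma h}(p)$ whenever $p$ is generic for $G_i$. Let $u_*\notin G_{N+1}$ be a frame vector. If $D$ is large enough, then the output $x$ of any proximal algorithm making at most $N$ calls satisfies*

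$$|\langle Ax,u_*\rangle|\le\delta\|(Ax)'\|$$

*with probability at least $9/10$.*

*Proof.* Fix the random seed of the algorithm. We may assume it makes exactly $N$ calls. Consider the simulated run in which call $i$ is answered from $\Pi_i$. In this run the $i$-th query $p_i$ is a function of $G_i$, and $p_{N+1}:=Ax$ is a function of $G_{N+1}$.

Let $k$ be the size of the frame. Given $G_i$, each other frame vector $u$ is uniform on the unit sphere of a subspace of dimension at least $D-k-1$. Hence

$$\mathbb E\big[\langle p_i'',u\rangle^2\mid G_i\big]\le\frac{\|p_i''\|^2}{D-k-1}.$$

By Markov's inequality, the probability that some $p_i$ is not generic for $G_i$ is at most

$$\frac{(N+1)k}{\delta^2(D-k-1)},$$

which is at most $1/10$ for large $D$. If all the $p_i$ are generic, induction on $i$ shows that the true and simulated runs coincide. Genericity of $p_{N+1}$ then gives the claim. □

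### 4.2. Convex and weakly convex functions

We prove Theorem 4.1. Let $V$ be the span of the eigenvectors of $AA^\top$ with eigenvalues at most $4/\kappa^2$. Fix integers $m,T\ge1$, and take

$$\theta=2,\qquad S\ge8m^2,\qquad\varepsilon_0=1/32 .$$

The frame consists of vectors $w_i\in W$ and $v_i\in V\cap e_0^\perp$ for $1\le i\le mT$, and vectors $\hat t_l,\hat s_l\in W$ for $1\le l\le T$. We use the orthonormal coordinates

$$a_i=\frac{\langle z',w_i+v_i\rangle}{\sqrt2},\quad b_i=\frac{\langle z',w_i-v_i\rangle}{\sqrt2},\quad t_l=\langle z',\hat t_l\rangle,\quad s_l=\langle z',\hat s_l\rangle .$$

*Level* $l$ consists of the indices $j=(l-1)m+1,\dots,lm$. With $j$ denoting its first index, form the list of $2m+2$ numbers

$$t_l,\ \sqrt m\,a_j,\ \sqrt m\,b_j,\ \sqrt m\,a_{j+1},\ \sqrt m\,b_{j+1},\ \dots,\ \sqrt m\,a_{lm},\ \sqrt m\,b_{lm},\ s_l .\tag{4.5}$$

Split this list into $m+1$ consecutive pairs. The set $C$ is defined by the following conditions, for every $l$:

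- in each pair, the first entry exceeds the second by at most $1/(m+1)$;
- $t_l\ge-1/4$ and $s_l\le1$.

Finally, with $s_0:=1$, let $H_0:=-\Gamma$, where

$$\Gamma:=\frac12\sum_{l=1}^T\Big(s_{l-1}+t_l-\frac12\Big)_+^2 .$$

The terms of $\Gamma$ involve disjoint coordinates, so we may take $L_0=2$.

Thus $h$ ties $b_i$ to $a_{i+1}$, while $f$ ties $a_i$ to $b_i$. The variable $t_l$ has no upper bound of its own, so it can be held in place only through its whole level.

**Lemma 4.4.** *We have $\Phi(0)-\inf\Phi\le9T$. If $R$ is large enough in terms of $m$, $T$ and $\kappa$, then $s_T=1$ at $z=Ax$ for every $\varepsilon_0$-stationary point $x$.*

*Proof.* Let $z'\in C$. Let $z_U$ be its projection onto the span of the frame, and put $v:=P_Vz_U$. Let $v^l$ be the part of $v$ belonging to level $l$.

Since $a_i-b_i=\sqrt2\langle z',v_i\rangle$, the sum of all downward steps along (4.5) is at most $1+\sqrt2\,m\|v^l\|$. The list starts at or above $-1/4$ and ends at or below $1$. So each entry has absolute value at most $2+\sqrt2\,m\|v^l\|$. Consequently

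$$\|z_U\|\le c_2(1+\|v\|)\tag{4.6}$$

for some $c_2=c_2(m,T)$. Using also $s_{l-1}\le1$, we get

$$\max\{2\Gamma,\ \langle\nabla\Gamma,z_U\rangle\}\le\sum_{l=1}^T\big(3+\sqrt2\,m\|v^l\|\big)^2\le18T+4m^2\|v\|^2 .\tag{4.7}$$

Since $H(0)\le0$ and $S\ge8m^2$, Lemma 4.1(i) gives the first assertion.

Now let $x$ be $\varepsilon_0$-stationary, with $\zeta,\nu,\mu$ as in Lemma 4.1(ii). We test $\zeta$ against three vectors.

First, $\nu$ lies in the span of the frame and $0\in C$, so $\langle\nu,z_U\rangle\ge0$. By (4.7),

$$\kappa\varepsilon_0\|z_U\|\ge\langle\zeta,z_U\rangle\ge4\|v\|^2-18T .$$

Together with (4.6), this gives $\|z_U\|\le R_1$ for some $R_1=R_1(m,T,\kappa)$.

Second, let $R\ge2R_1$. If $\mu>0$, then $\|z'\|=R$, so $\|z'-z_U\|\ge R/2$. Since

$$\langle\zeta,z'-z_U\rangle\ge\mu\|z'-z_U\|^2,$$

we obtain $\mu\le2\kappa\varepsilon_0/R$. Hence $\mu\|z_U\|<1/16$ for large $R$.

Third, suppose $s_T<1$, and let $l$ be the first index with $s_l<1$. Then $s_{l-1}=1$. Consider

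$$d_l:=\hat t_l+\hat s_l+\sqrt{2/m}\sum_{i\text{ in level }l}w_i\in W,\qquad\|d_l\|=2 .$$

Moving along $d_l$ raises all entries of (4.5) at unit speed. This is feasible for $C$, so $\langle\nu,d_l\rangle\le0$. Moreover,

$$\langle\nabla\Gamma,d_l\rangle\ge s_{l-1}+t_l-\tfrac12\ge\tfrac14,\qquad\langle P_Vz',d_l\rangle=0 .$$

Therefore $\langle\zeta,d_l\rangle\le-\frac14+2\mu\|z_U\|<-\frac18$. But $|\langle\zeta,d_l\rangle|\le2\|P_W\zeta\|\le\frac18$, a contradiction. □

*Proof of Theorem 4.1.* Divide the coordinates into blocks $0,1,\dots,mT$. Block $i$ contains $b_i$ and $a_{i+1}$, and if $i=lm$ it also contains $s_l$ and $t_{l+1}$, whenever these coordinates exist. Each constraint of $C$ and each term of $\Gamma$ involves a single block.

There is $\delta_0=\delta_0(m)\in(0,1)$ with the following property. If all coordinates of a block $i\ge1$ have absolute value at most $\delta_0$, then its constraints hold, and its term of $\Gamma$ vanishes together with its gradient. Put $\delta:=\delta_0/(3R)$.

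For $1\le i\le mT$, let $G_i$ consist of the vectors $w_j,v_j$ with $j\le i$ and the vectors $\hat s_l,\hat t_l$ belonging to blocks $0,\dots,i-1$.

Let $i<mT$ and let $p$ be generic for $G_i$. Let $E_1$ be spanned by the coordinate vectors of blocks $0,\dots,i$, and put $E:=E_1+\mathbb Rp'$. By (4.4), every $y\in E$ with $\|y\|\le R$ has all coordinates in later blocks bounded by $\delta_0$.

If $z\in\operatorname{Prox}_{\gamma h}(p)$, then $P_Ez'$ agrees with $z'$ on blocks $0,\dots,i$. Hence $P_Ez'\in C$ and $\nabla H_0(P_Ez')\in E_1$. Lemma 4.2 gives $z'\in E$.

It follows that $\operatorname{Prox}_{\gamma h}(p)$ is the solution set of the proximal problem restricted to $z'\in E$, with all blocks after $i$ omitted from $H$. This restricted problem depends only on $p$, $\gamma$ and $G_{i+1}$. We take its solution set as $\Pi_i(p,\gamma)$.

Let $N<mT$ and apply Lemma 4.3 with $u_*=\hat s_T$. With probability at least $9/10$, either $\|z'\|>R$ or $|s_T|\le\delta R<1$ at $z=Ax$. By Lemmas 4.1 and 4.4, the output is then not $\varepsilon_0$-stationary. Averaging over frames yields a fixed frame for which the algorithm succeeds with probability at most $1/10$.

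It remains to rescale. Choose

$$\lambda=\min\Big\{\frac{L+\omega}4,\ \frac{\kappa^2L}{32}\Big\},\qquad\varrho=\frac{32\varepsilon}\lambda,\qquad S=\frac{\kappa^2L}{4\lambda},\qquad\ell=\frac L\lambda,$$

$$m=\Big\lfloor\sqrt{S/8}\Big\rfloor,\qquad T=\Big\lfloor\frac{\lambda\Delta}{9216\,\varepsilon^2}\Big\rfloor .$$

Then $m\ge1$. Since $\lambda\ge L/4$, also $T\ge1$ when $c$ is small enough. After rescaling:

- the Hessian of $f$ has its eigenvalues in $[-L,L]$;
- $h$ is $(4\lambda-L)_+$-weakly convex, hence $\omega$-weakly convex;
- the initial gap is at most $9T\lambda\varrho^2\le\Delta$;
- the tolerance is $\lambda\varrho\varepsilon_0=\varepsilon$.

Finally, $\lambda\ge\rho L/32$, so

$$mT\ge\frac14\sqrt{\frac{\kappa^2L}{32\lambda}}\cdot\frac{\lambda\Delta}{9216\,\varepsilon^2}\ge\frac{\kappa\sqrt\rho\,L\Delta}{128\cdot9216\,\varepsilon^2}.$$

This proves the theorem. □

**Remark 4.2.** (i) For convex $h$, Moreau's identity makes the scalar proximal mappings of $h$ and $h^*$ interchangeable. So no choice of extrapolation in the scalar-step method used in the experiments of [14] can improve on the factor $\kappa$.

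(ii) Since $f$ is quadratic, higher-order smoothness assumptions on $f$ and $g$ cannot improve the bound.

### 4.3. Nonconvex functions with a common conjugate

*Proof of Theorem 4.2.* Let $e_0$ be a unit eigenvector of $AA^\top$ with eigenvalue $\kappa^{-2}$, and let $V=\mathbb Re_0$. The frame consists of $u_1,\dots,u_T\in W$. Put $\xi_j:=\langle z',u_j\rangle$ and take

$$H_0=\Lambda(\xi),\quad C=e_0^\perp,\quad\theta=168,\quad S=672,\quad\ell=0,\quad\varepsilon_0=1/4,$$

with $\Lambda$ from Lemma 2.2. Let $\mathcal H$ be the family (4.2) obtained as the frame varies.

*The conjugate.* We have $h\ge-M+\mathcal I_{\{\|z'\|\le R\}}$. For each $z'$, equality holds when $|\tau|$ is large, for both signs of $\tau$. Hence

$$h^{**}=-M+\mathcal I_{\{\|z'\|\le R\}}$$

for every frame. This proves (ii).

*Stationary points.* By Lemmas 2.2(i) and 4.1(i), the initial gap is at most $12T$. Let $x$ be $\varepsilon_0$-stationary. In Lemma 4.1(ii) we have $\zeta=\nabla H_0(z')+\mu z'$. Therefore

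$$\mu\le\frac{\kappa\varepsilon_0+23\sqrt T}R\le\frac12$$

for large $R$. If $|\xi_T|<1$, then Lemma 2.2(iii) provides $j$ with $|\langle\zeta,u_j\rangle|>1-\mu\ge1/2$. This contradicts $\|P_W\zeta\|\le1/2$. Hence $|\xi_T|\ge1$.

*Proximal points.* Let $G_i:=\{u_1,\dots,u_{i-1}\}$ and $\delta:=1/(20R)$. Let $i\le T$, let $p$ be generic for $G_i$, and let $z\in\operatorname{Prox}_{\gamma h}(p)$. We apply Lemma 4.2 twice.

First take $E_0:=\operatorname{span}(G_i)+\mathbb Rp'$ and $d:=z'-P_{E_0}z'$. By (4.4), the coordinates $j\ge i$ of $P_{E_0}z'$ are smaller than $1/4$ in absolute value. By Lemma 2.2(iv), $\nabla H_0(P_{E_0}z')$ lies in the span of $u_1,\dots,u_i$. Since $d\perp G_i$, inequality (4.3) and Lemma 2.2(ii) give

$$168\|d\|^2\le23\|d\|+76\|d\|^2 .$$

Thus $\|d\|\le1/4$, and consequently $|\xi_i|<1/2$.

Next take $E:=E_0+\mathbb Ru_i$. The $i$-th coordinate of $P_Ez'$ is $\xi_i$, and by (4.4) its later coordinates are smaller than $1/4$ in absolute value. Hence $\nabla H_0(P_Ez')\in E$, and Lemma 4.2 gives $z'\in E$.

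So $\operatorname{Prox}_{\gamma h}(p)$ is the solution set of the proximal problem restricted to $z'\in E$ and $|\xi_i|\le1/2$. On this set, within $\|z'\|\le R$, we may replace $H_0$ by $\Lambda(\xi_1,\dots,\xi_i,0,\dots,0)$. The resulting problem depends only on $p$, $\gamma$ and $G_{i+1}$, and it defines $\Pi_i(p,\gamma)$.

Lemma 4.3 with $u_*=u_T$ now shows that an algorithm making $N<T$ calls succeeds with probability at most $1/10$ for some frame.

*Rescaling.* Choose

$$\lambda=\frac{\kappa^2L}{672},\qquad\varrho=\frac{4\varepsilon}\lambda,\qquad T=\Big\lfloor\frac{\lambda\Delta}{192\,\varepsilon^2}\Big\rfloor .$$

Then $f(x)=\frac L2\langle\kappa A^\top e_0,x\rangle^2$, where $\kappa A^\top e_0$ is a unit vector. The weak convexity modulus of $h$ is at most $2\theta\lambda=\kappa^2L/2$. The initial gap is at most $12T\lambda\varrho^2\le\Delta$, and the tolerance is $\varepsilon$. For small $c$ we have $T\ge1$ and $T>c\,\kappa^2L\Delta/\varepsilon^2$. This proves (i) and (iii). □

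Together with Remarks 2.2 and 3.2, Theorems 3.1 and 4.1 give the complexity $\Theta(\kappa\sqrt\rho\,L\Delta/\varepsilon^2)$ stated in the abstract.
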